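# On the Exact Number of Observed Nodes for Detecting Low-pass Graph Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many graph signal processing (GSP) methods presuppose that the data come from a low-pass graph filter. This paper determines how many of the $N$ nodes must be observed to test that premise when the graph is unknown. Consider a sparse two-block stochastic block model with mean degree $d$, and a generic filter of order $T$ whose low-pass property depends on the strength of the communities. We prove a sharp threshold at $N/(d\theta_*^2)^{2T}$ observed nodes, where $\theta_*$ is an explicit constant of the filter. Above the threshold, a polynomial-time detector that counts chordless cycles in the thresholded covariance has vanishing error. Below it, no detector does, even with infinitely many samples. For any fixed number of blocks, we locate the threshold up to a constant factor. As an application, we obtain the sharp threshold for blind community detection under partial observations.

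## I. Introduction

Graph learning and blind community detection are commonly justified by modeling the data as the output of a *low-pass graph filter* [4]. In large networks, measurements are available on only a few nodes. Inference with hidden nodes has been studied for graphical models [5], diffusion networks [6], network tomography [7] and community detection [3].

The low-pass premise can itself be tested. Zhang, He and Wai [2] did so by thresholding the $K$-means score of the principal components. Nguyen and Wai [1] extended this detector to the case where only $n$ of the $N$ nodes are observed. Their guarantee requires a sharp filter, weak noise, a spectral gap, and a conjectured property of the bulk eigenvectors of the stochastic block model (SBM). They left an explicit bound on $n$ as future work. This leads us to ask: *What is the smallest number of observed nodes from which any method can decide whether the filter is low-pass?*

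Let $d$ be the mean degree and $1-\theta$ the frequency of the community eigenvectors. Our contributions are:

- We give a detector that succeeds on sparse graphs once $n(d\theta^2)^{2T}/N$ is bounded above one, for generic filters of order $T$. It needs none of the four conditions above. At logarithmic degree, it uses a vanishing fraction of the nodes and polylogarithmically many samples.
- We prove a converse for all detectors and all sample sizes. It matches exactly for two blocks, and up to a constant for $K$ blocks.
- We show that two-block blind community detection has its threshold at $n(d\theta^2)^{2T}=N$. For this task our sample size is optimal up to a factor $\log^2N$.

With the graph fully known, the two-block SBM has the Kesten–Stigum threshold $d\theta^2=1$ [8]–[10]. We borrow the use of cycle counts and small subgraph conditioning from Mossel, Neeman and Sly [8]; see also [11]. The closest result to ours is due to Florescu and Perkins [12]. Their threshold for unbalanced bipartite block models corresponds to community detection at $T=1$, with the edges to the hidden nodes given. In our setting no edge is given, the filter is unknown, and information crosses up to $2T-1$ consecutive hidden nodes.

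Section II formulates the problem. Section III presents the detector and its limits, and Section IV treats community detection. Proofs are in the Appendix.

**Notations.** Limits are taken as $N\to\infty$, and "whp" means with probability tending to one. We use $O_P,o_P$ for bounds in probability and $\mathrm{dist}$ for hop distance. Implicit constants may depend on all fixed parameters.

## II. Problem Statement

Let $z$ be a uniformly random partition of $V=\{1,\dots,N\}$ into $K$ equal blocks, with $z_u$ the block of $u$. In the graph $G$, distinct nodes $u,v$ are joined independently with probability $1-e^{-q_{uv}}$, where
$$q_{uv}=\frac dN\Big(1+\theta\big(K\,1\{z_u=z_v\}-1\big)\Big).$$
This reparametrizes the model $\mathrm{SBM}(N,K,r,p)$ of [1], with $d\sim N(p/K+r)$ and $\theta\sim p/(p+Kr)$. The condition $p\ge r>0$ in [1] gives $\theta\in[\theta_{\min},1)$, where $\theta_{\min}=1/(K+1)$.

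Let $\bar{\mathbf A}=\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$ be the normalized adjacency matrix. The graph frequencies $\lambda_1\le\dots\le\lambda_N$ are the eigenvalues of $\mathbf L_{\rm norm}=\mathbf I-\bar{\mathbf A}$. A filter of order $T\in\{1,2,\dots,\infty\}$ has frequency response $h(\lambda)=\sum_{j\le T}a_j(1-\lambda)^j$, with $\sum_j|a_j|<\infty$. We observe
$$\mathbf y_{o,m}=\mathbf E_o\big(h(\mathbf L_{\rm norm})\mathbf x_m+\mathbf w_m\big),\qquad m=1,\dots,M.$$
Here $\mathbf E_o$ selects a set $V_o$ of $n$ nodes, and the vectors $\mathbf x_m\sim\mathcal N(\mathbf 0,\mathbf I)$, $\mathbf w_m\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ are independent. The observed covariance is a principal submatrix of
$$\mathbf C=g(\bar{\mathbf A})+\sigma^2\mathbf I,\qquad g(t):=h(1-t)^2=\sum_{j=0}^{2T}g_jt^j .$$

**Definition 1.** The filter is $K$-low-pass if $\max_{i>K}|h(\lambda_i)|<\min_{i\le K}|h(\lambda_i)|$.

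**Problem 1** [1]**.** From $K$ and the observed signals, decide between $\mathcal T_0$ (the filter is $K$-low-pass) and $\mathcal T_1$ (it is not).

Denote the true hypothesis by $\mathcal T_{\rm gnd}$. The eigenvalues of $\bar{\mathbf A}$ concentrate at $1$, $\theta$ and $0$ (Lemma 1). Hence $\mathcal T_{\rm gnd}$ is governed by the *margin*
$$\Gamma(\theta):=\min\{g(1),g(\theta)\}-g(0).$$
Whp, $\mathcal T_{\rm gnd}=\mathcal T_0$ if $\Gamma(\theta)>0$, and $\mathcal T_{\rm gnd}=\mathcal T_1$ if $\Gamma(\theta)<0$. For a given filter, we call a detector $\widehat{\mathcal T}$ *consistent* if $\mathbb P(\widehat{\mathcal T}=\mathcal T_{\rm gnd})\to1$ for every $\theta\in[\theta_{\min},1)$ with $\Gamma(\theta)\ne0$.

## III. Low-pass Detection with Chordless Cycles

The communities contribute a component of norm about $n/N$ to the observed covariance, while a single observed edge contributes about $1/d$. For $n\ll N/d$, this suggests working with individual entries in place of principal components.

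Two nodes at distance $j$ have covariance of order $g_jd^{-j}$. The entries therefore form separated layers, which reveal all distances up to a depth $\ell\le 2T$. The sum over layer $j$ is approximately $g_jn^2/N$, so the layers also reveal $g_1,\dots,g_\ell$ up to a common positive factor.

It remains to estimate $\theta$. Let $G_\ell$ be the graph on $V_o$ that joins nodes at distance at most $\ell$. Cycles of $G$ carry information on $\theta$, but $G_\ell$ also has cycles created by trees of hidden nodes, and these can be far more numerous. We remove them using the classical fact that powers of trees are chordal. A *chordless* cycle of length at least four in $G_\ell$ must come from a cycle of $G$.

> **Algorithm 1: Low-pass Detection with Chordless Cycles**
>
> 1. **Input:** signals $\{\mathbf y_{o,m}\}_{m=1}^M$, number of blocks $K$, depth $\ell$.
> 2. Compute $\widehat{\mathbf C}=M^{-1}\sum_m\mathbf y_{o,m}\mathbf y_{o,m}^\top$. Let $\mathcal R$ be the set of ordered pairs of distinct observed nodes.
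> 3. For $j=1,\dots,\ell$: let $\mathcal P_j$ be the set of pairs in $\mathcal R$ with $|\widehat C_{xy}|\ge\max_{(u,v)\in\mathcal R}|\widehat C_{uv}|/\log\log n$. Remove them from $\mathcal R$ and set $s_j=\sum_{\mathcal P_j}\widehat C_{xy}$.
> 4. Set $\hat\beta=|\mathcal P_\ell|/n^2$, $\bar c=2(K+1)^{2\ell}$, $n'=\min\{n,\lfloor\bar c/\hat\beta\rfloor\}$ and $k=4+\lfloor\sqrt{\log\log n}\rfloor$.
> 5. Let $X$ be the number of chordless $k$-cycles in the graph induced by $\bigcup_j\mathcal P_j$ on the first $n'$ observed nodes.
> 6. Set $R=\big(2kX/(n'\hat\beta)^k-1\big)/(K-1)$. Let $\hat\theta$ be the point of $[\theta_{\min},1]$ nearest to $|R|^{1/(k\ell)}$.
> 7. **Output:** $\mathcal T_0$ if $\sum_js_j>0$ and $\sum_js_j\hat\theta^j>0$. Output $\mathcal T_1$ otherwise, or if a step is undefined.

The algorithm does not use $N$, $d$, $\theta$, $\sigma$ or the filter coefficients.

### A. Performance Analysis and Fundamental Limits

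Fix the depth $\ell$. We use the following conditions.

**H1.** $K\ge2$ and $\theta\in[\theta_{\min},1)$ are fixed, $d\ge32\log N$, and $d^\ell\le N^{1-\epsilon}$ for a fixed $\epsilon\in(0,1)$.

**H2.** The observed nodes are drawn uniformly without replacement, independently of everything else, and are listed in the order drawn. The filter and $\sigma$ do not depend on $N$.

**H3.** The coefficients $g_1,\dots,g_\ell$ are nonzero.

For $\ell\le2T<\infty$, H3 excludes only a null set of filters. It holds for the filters $e^{\pm\tau\mathbf L_{\rm norm}}$ and $(\mathbf I-0.5\mathbf L_{\rm norm})^3$ used in [1], at every depth $\ell\le2T$.

**Theorem 1.** *Assume H1–H3, $n^2d/N\to\infty$ and $M\ge d^{2\ell}\log^2N$. Let $nd^\ell/N\to c\in[0,\infty]$, and define*
$$\theta_c=\min\{1,c^{-1/(2\ell)}\},\qquad I_\theta=\begin{cases}\{\theta\},&\theta>\theta_c,\\ [\theta_{\min},\theta_c],&\theta\le\theta_c.\end{cases}$$
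*Then the distance from $\hat\theta$ to $I_\theta$ tends to zero in probability. If moreover $|\Gamma(t)|>\sum_{j>\ell}|g_j|$ for all $t\in I_\theta$, then Algorithm 1 outputs $\mathcal T_{\rm gnd}$ whp. Its running time is $O(n^2M)$ whp.*

For $\ell=2T$, the margin condition only asks that $\Gamma$ have no zero on $I_\theta$. The next theorem shows that, for two blocks, the ambiguity below $\theta_c$ cannot be removed. Set
$$\kappa_K=\frac4{K^2(K-1)},\qquad\text{so that }\kappa_2=1 .$$
Two sequences of laws are *mutually contiguous* if every event that holds whp under one also holds whp under the other.

**Theorem 2.** *Let $T<\infty$ and assume H1, H2 with $\ell=2T$. Suppose $\theta_0,\theta_1\in[\theta_{\min},1)$ both satisfy*
$$\limsup\ n(d\theta_i^2)^{2T}/N<\kappa_K .$$
*Then, for any $M\le\infty$, the laws of the observations under $\theta_0$ and $\theta_1$ are mutually contiguous.*

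Combining the two theorems gives our main result.

**Corollary 1.** *Let $T<\infty$ and $d^{4T-1}=o(N)$, and assume H1–H3 with $\ell=2T$. Suppose the smallest zero $\theta_*$ of $\Gamma$ in $[\theta_{\min},1]$ is an interior point at which $\Gamma$ changes sign. Fix $\delta>0$ and let*
$$n_*=\frac{N}{(d\theta_*^2)^{2T}} .$$

1. *If $n\ge(1+\delta)n_*$, Algorithm 1 is consistent for $M\ge d^{4T}\log^2N$.*
2. *If $n\le(1-\delta)\kappa_Kn_*$, no detector is consistent, even given infinitely many samples and the values of $N,d,\sigma$ and $h$.*

*In particular, $n_*$ is the exact threshold for $K=2$.*

For example, with $K=2$ the filter $(\mathbf I-\frac43\mathbf L_{\rm norm})^T$ has $\theta_*=1/2$, so its threshold is $N(4/d)^{2T}$. Only $O(N/d^T)$ nodes lie within $T$ hops of $V_o$ at this threshold. Detection is thus possible while almost all of the graph has no influence on the data.

A generic filter of finite order either meets the condition on $\Gamma$ in Corollary 1, or its margin has no zero in $[\theta_{\min},1]$. In the second case, Theorem 1 shows that $n\gg\sqrt{N/d}$ nodes suffice. This requirement cannot be weakened in general. The filters $2\mathbf I\pm\bar{\mathbf A}$ have margins of opposite signs, and their covariances differ by $8\bar{\mathbf A}$. If $n^2d/N\to0$, then whp no two observed nodes are adjacent, and the two filters produce identically distributed observations.

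## IV. Application: Blind Community Detection

We now consider recovering the blocks of the observed nodes from the signals, as in [3]. Let $K=2$ and write the labels as $\pm1$. An estimator $\hat z\in\{\pm1\}^{V_o}$ achieves *weak recovery* if
$$\liminf\ \mathbb E\Big|\frac1n\sum_{x\in V_o}\hat z_xz_x\Big|>0 .$$

**Theorem 3.** *Let $K=2$, $T<\infty$, $d^{4T+2}=o(N)$ and $nd^{2T}/N\to c\in(0,\infty)$. Assume H1–H3 with $\ell=2T$.*

1. *If $c\theta^{4T}>1$ and $M\ge d^{4T}\log^2N$, a polynomial-time estimator, which may depend on $c$ and $\theta$, achieves weak recovery.*
2. *If $c\theta^{4T}<1$, weak recovery is impossible for every $M$.*
3. *If $\sigma>0$ and $M=o(d^{4T})$, weak recovery is impossible for every $c$.*

Each additional filter order therefore divides the number of nodes required by $(d\theta^2)^2$. The estimator applies the robust algorithm of [13] to the graph $G_{2T}$ found in Step 3. It does not require the filter to be low-pass.

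**Conclusions.** We determined the number of observed nodes needed for low-pass detection and blind community detection on sparse two-block SBMs. The results are asymptotic. We have not determined the exact constant for $K\ge3$, the threshold for general filters of infinite order, or the optimal sample size for Problem 1.

## Appendix: Proofs

**Additional Notations.** Put $\rho=n/N$. Let $\tilde G$ be the multigraph with independent $\mathrm{Poisson}(q_{uv})$ numbers of edges between distinct nodes. Merging parallel edges gives $G$. The matrix $\mathbf Q=(q_{uv})$, diagonal included, has row sums $d$. Its eigenvalues are $d$, $d\theta$ (with multiplicity $K-1$) and $0$.

A *pattern* is a multigraph with some marked vertices. An *embedding* maps its vertices and edges injectively into $\tilde G$, preserves incidence, and sends marks into $V_o$. Since $q_{uv}\le Kd/N$, a pattern with $v$ vertices, $e$ edges and $m$ marks satisfies
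$$\mathbb E[\text{number of embeddings}]\le K^e\rho^md^eN^{v-e}.\tag{1}$$
For a disjoint union of paths and cycles, we can sum over all vertex maps and subtract the non-injective ones. Up to relative error $O(v^2K^e/n)$, the expectation is then $\rho^m$ times the product of
$$Nd^j\ \text{ for each $j$-edge path},\qquad \operatorname{tr}\mathbf Q^j=d^j\big(1+(K-1)\theta^j\big)\ \text{ for each $j$-cycle}.\tag{2}$$

A *$k$-necklace* is a cycle of length $k\ell$ with $k$ equally spaced marks. Let $Y_k$ be the number of $k$-necklaces in $\tilde G$, that is, the number of embeddings divided by $2k$.

For $T<\infty$, let $U$ be the set of nodes within distance $T-1$ of $V_o$, and $\partial$ the set at distance exactly $T$. Let $F$ consist of all edges of $\tilde G$ that meet $U$. For $w\in\partial$, let $\Delta_w$ be the number of neighbors of $w$ outside $U$.

### Proof of Theorem 1

Let $\mathcal D_j$ be the set of ordered observed pairs at distance $j$. Bernstein's inequality gives
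$$\max_{x,y}|\widehat C_{xy}-C_{xy}|=O\big(\sqrt{\log N/M}\big)=O\big(d^{-\ell}/\sqrt{\log N}\big)\quad\text{whp}.$$
By Lemma 3, every $\mathcal D_j$ with $j\le\ell$ is nonempty whp. By Lemma 2 and H3, all its entries have magnitude $\Theta(d^{-j})$, and all entries at larger distance are $o(d^{-j}/\log\log n)$. Induction on $j$ gives $\mathcal P_j=\mathcal D_j$ whp. Lemmas 2 and 3 then yield
$$s_j=\frac{n^2}N\big(g_j+o_P(1)\big).\tag{3}$$

If $c\le1$, then $\hat\theta\in I_\theta$ by construction. Suppose $c>1$, and put
$$n_0=\min\{n,\lfloor\bar cN/d^\ell\rfloor\},\qquad c_N=n_0d^\ell/N\to\min\{c,\bar c\},\qquad \zeta=(\log N)^{-1/2}.$$
By Lemma 3, $\hat\beta=(1+o_P(\zeta))d^\ell/N$. So whp $n'$ lies between $n_-=\lfloor(1-\zeta)n_0\rfloor$ and $n_+=\min\{n,\lceil(1+\zeta)n_0\rceil\}$.

The numbers of chordless cycles and of necklaces are both monotone in the node set. Apply Lemma 4 to the first $n_-$ and the first $n_+$ nodes. The two expected necklace counts differ by $e^{O(k)}\zeta+o(1)=o(1)$. Hence whp $X$ equals the necklace count of the first $n_0$ nodes.

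We have $(n'\hat\beta/c_N)^k=1+O_P(k\zeta)$ and $\zeta=o(c_N^{-k/2})$. Lemma 4 and Chebyshev's inequality therefore give
$$R=\theta^{k\ell}+O_P\big(k\,c_N^{-k/2}\big).$$
If $\theta>\theta_c$, then $\lim c_N\theta^{2\ell}>1$, because $\bar c\,\theta_{\min}^{2\ell}=2$. The first term dominates and $\hat\theta\to\theta$. If $\theta\le\theta_c$, then $c<\bar c$ and $|R|^{1/(k\ell)}\le\theta_c+o_P(1)$. This proves the claim on $\hat\theta$.

By (3), uniformly in $t\in[0,1]$,
$$\Big|\frac N{n^2}\min\Big\{\sum_js_j,\sum_js_jt^j\Big\}-\Gamma(t)\Big|\le\sum_{j>\ell}|g_j|+o_P(1).$$
On a neighborhood of the compact interval $I_\theta\ni\theta$, the function $\Gamma$ has constant sign, and $|\Gamma|$ exceeds $\sum_{j>\ell}|g_j|$ by a fixed amount. The output is therefore correct whp by Lemma 1.

Finally, balls of radius $\ell$ have $O(d^\ell)$ nodes and $n'=O(N/d^\ell)$ whp. The graph in Step 5 thus has maximum degree $O(\log N)$ whp. Enumerating its paths of length $k$ takes time $n(\log N)^{O(k)}=n^{1+o(1)}$, so Step 2 dominates the cost. ∎

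### Proof of Theorem 2

Observing more nodes only adds information. We may therefore assume $nd^{2T}/N\to c\in(0,\infty)$, with $c\theta_i^{4T}<\kappa_K$. Fix $\theta\in\{\theta_0,\theta_1\}$ and put $\kappa=c\theta^{4T}$. It suffices to prove mutual contiguity with the model $\theta=0$.

The matrix $\mathbf E_oh(\mathbf L_{\rm norm})$ is a function of $(V_o,F,\Delta)$. By Lemma 5, $\Delta$ can be simulated from $(V_o,F)$ without knowing $\theta$ or $z$, up to total variation $o(1)$. It remains to treat $(V_o,F)$.

**Step 1: Unfolding into independent trees.** Take $n^+=\lceil(1+\sqrt\rho)n\rceil$ independent $\mathrm{Poisson}(d)$ Galton–Watson trees of depth $T$. Give each tree vertex $\alpha$ a position $\phi(\alpha)\in V$. Roots have independent uniform positions. Each child of a vertex at $u$ is placed at $v$ with probability $q_{uv}/d$, independently. Let $\mathbb P_\theta$ be the law of this positioned forest, with $z$ averaged out. The law of its shape does not depend on $\theta$ or $z$.

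By Markov's inequality, whp the roots occupy at least $n$ distinct positions. Let $V_o$ be the first $n$ of these, each represented by its first root.

Now process the nodes at depth at most $T-1$ in breadth-first order. To process $u$, inspect the children $\alpha$ of its representative. If $\phi(\alpha)$ is neither $u$ nor already processed, add an edge from $u$ to $\phi(\alpha)$. If $\phi(\alpha)$ has no representative, let $\alpha$ represent it.

Given $z$ and the past, the inspected positions form a Poisson process with intensities $(q_{uv})_v$. The procedure is therefore the breadth-first exploration of $\tilde G$, and it outputs $(V_o,F)$ with the correct law given $z$. It uses neither $\theta$ nor $z$. So it suffices to show that $\mathbb P_\theta$ and $\mathbb P_0$ are mutually contiguous.

**Step 2: The second moment.** Let $W_\alpha=\sum_{\alpha'}\theta^{2\,\mathrm{dist}(\alpha,\alpha')}$, summed over the descendants of $\alpha$, itself included. For a root, $W_\alpha/(d\theta^2)^T\to1$ in $L^2$. The vertices at depth $j\ge1$ contribute $O(nd^{2T-j})=o(N)$ to $\mathbb E\sum_\alpha W_\alpha^2$. Whp all offspring numbers are at most $2d$. Hence there is an event $\mathcal E$ on the shape, holding whp, on which
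$$\sum_{\rm roots}W_\alpha^2=(\kappa+o(1))N,\qquad\sum_{\text{non-roots}}W_\alpha^2=o(N),\qquad\max_\alpha W_\alpha=o(\sqrt N).\tag{4}$$

Fix a shape in $\mathcal E$. All bounds below are uniform over such shapes. Under $\mathbb P_0$ the positions are independent and uniform. Put $\mathsf P(a,b)=\theta1\{a=b\}+(1-\theta)/K$. The likelihood ratio is $\mathcal L=\mathbb E_z\mathcal L_z$, where
$$\mathcal L_z=\prod_{\text{edges }\alpha\alpha'}K\,\mathsf P\big(z_{\phi(\alpha)},z_{\phi(\alpha')}\big).$$
For an independent copy $z'$ of $z$, define
$$f(a,b)=\frac{K^2}N\big|\{u:z_u=a,\ z'_u=b\}\big|-1 .$$
Let $(a_\alpha)$ and $(b_\alpha)$ be independent Markov chains on the forest, with kernel $\mathsf P$ and uniform roots. Write $\mathsf E$ for their expectation and $f_\alpha=f(a_\alpha,b_\alpha)$. Summing over the two labels of each position gives
$$\mathbb E_0[\mathcal L_z\mathcal L_{z'}]=\mathsf E\prod_\alpha(1+f_\alpha)\le\mathsf E\exp\Big(\sum_\alpha f_\alpha\Big).\tag{5}$$

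The rows and columns of $f$ sum to zero. Hence the variables $\xi_\alpha=f_\alpha-\theta^2f_{\mathrm{parent}(\alpha)}$, with $\xi_\alpha=f_\alpha$ at roots, are martingale differences in breadth-first order. Each has conditional range at most $2\|f\|_\infty$, and $\sum_\alpha f_\alpha=\sum_\alpha W_\alpha\xi_\alpha$. Hoeffding's lemma and (4) give
$$\mathsf E\exp\Big(t\sum_\alpha f_\alpha\Big)\le\exp\Big(\tfrac12t^2(\kappa+o(1))N\|f\|_\infty^2\Big).$$

Serfling's inequality [14] concerns the mean of $m$ draws without replacement from $N$ values in $[0,1]$. It bounds the probability of a deviation of at least $s$ by $2\exp\big(-2ms^2/(1-(m-1)/N)\big)$. The quantity $(1+f(a,b))/K$ is such a mean with $m=N/K$, so
$$\mathbb P(\|f\|_\infty\ge s)\le2K^2\exp\Big(-\tfrac12(\kappa_K-o(1))Ns^2\Big).$$
Choose $t>1$ with $t^2\kappa<\kappa_K$. The last two displays imply
$$\mathbb E_{z,z'}\,\mathsf E\exp\Big(t\sum_\alpha f_\alpha\Big)=O(1).\tag{6}$$
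In particular, (5) is uniformly integrable in $(z,z')$.

We have $\|f\|_\infty=O_P(N^{-1/2})$. When $\|f\|_\infty=O(N^{-1/2})$, the non-roots contribute at most a factor $e^{o(1)}$ to (5), by Hoeffding's lemma and (4). At each root $W_\alpha\|f\|_\infty=o(1)$, so a Taylor expansion bounds (5) by
$$\exp\Big(\frac\kappa2\cdot\frac N{K^2}\sum_{a,b}f(a,b)^2+o(1)\Big).$$
Here $NK^{-2}\sum_{a,b} f(a,b)^2$ is Pearson's statistic for a $K\times K$ table with fixed margins, which converges in law to $\chi^2_{(K-1)^2}$. Therefore
$$\limsup\mathbb E_0[\mathcal L^2\mid\mathcal E]\le(1-\kappa)^{-(K-1)^2/2}.\tag{7}$$

**Step 3: Contiguity.** We use the small subgraph conditioning theorem [15, Theorem 1]. Suppose statistics $Y_1,Y_2,\dots$ converge jointly to independent Poisson variables, with means $\nu_k>0$ under $\mathbb Q$ and $\nu_k(1+\delta_k)>0$ under $\mathbb P$. If
$$\limsup\mathbb E_{\mathbb Q}\big[(d\mathbb P/d\mathbb Q)^2\big]\le\exp\Big(\sum_k\nu_k\delta_k^2\Big)<\infty,$$
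then $\mathbb P$ and $\mathbb Q$ are mutually contiguous.

Since $\ell=2T$, every necklace lies in $F$, so the counts $Y_k$ are functions of the forest. Lemma 4 gives the Poisson limits with $\nu_k=c^k/(2k)$ and $\delta_k=(K-1)\theta^{2Tk}$. These satisfy
$$\sum_k\nu_k\delta_k^2=-\tfrac12(K-1)^2\log(1-\kappa),$$
which matches (7). Thus $\mathbb P_\theta(\cdot\mid\mathcal E)$ and $\mathbb P_0(\cdot\mid\mathcal E)$ are mutually contiguous. Since $\mathcal E$ holds whp under both laws, the theorem follows. ∎

### Proof of Corollary 1

In case 1, $n^2d/N\ge N/d^{4T-1}\to\infty$. Along any subsequence on which $nd^{2T}/N$ converges in $[0,\infty]$, we have $\theta_c<\theta_*$. Hence $\Gamma$ has no zero on $I_\theta$ whenever $\Gamma(\theta)\neq0$, and Theorem 1 applies.

In case 2, choose $\theta_0,\theta_1$ with $\Gamma(\theta_0)>0>\Gamma(\theta_1)$, close enough to $\theta_*$ for Theorem 2 to apply. A consistent detector outputs $\mathcal T_0$ whp under $\theta_0$. By contiguity it also does so under $\theta_1$, where that answer is wrong whp. ∎

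### Proof of Theorem 3

**Part 1.** We use the main theorem of [13]. Let $G^*$ have $n$ nodes with independent uniform signs $z^*$, and independent edges with probabilities $\frac cn(1+\vartheta z^*_xz^*_y)$. If $c\vartheta^2>1$, there are $\delta>0$ and a polynomial-time estimator with $\mathbb E\min_{G'}|\langle\hat z(G'),z^*\rangle|\ge\delta n$ for large $n$. The minimum is over graphs obtained by changing at most a $\delta$ fraction of the edges of $G^*$.

Step 3 of Algorithm 1 recovers $G_{2T}$ whp. It therefore suffices to couple $G_{2T}$ with $G^*$, for $\vartheta=\theta^{2T}$, up to $o_P(n)$ edges and labels. As in [12], we use hidden nodes attached to exactly two observed ones.

Condition on $z$, $V_o$ and all edges meeting nodes within distance $T-2$ of $V_o$. Assign each node at distance $T-1$ to a nearest observed node, and let $U_x$ be the set assigned to $x$.

Chebyshev's inequality, applied level by level, shows that the sphere of radius $T-1$ around a given $x$ has size $(1+o_P(1))d^{T-1}$ and label sum $(\theta^{T-1}z_x+o_P(1))d^{T-1}$. Only an $O_P(\rho d^{T-1})=o_P(1)$ fraction of this sphere is within distance $T-1$ of another observed node.

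The numbers of edges between $U_x$ and $w\notin U$ are conditionally independent Poisson variables. Whp their means are all $O(d^T/N)$. Outside a set of $o(n)$ exceptional nodes $x$, the means equal $(1+o(1))r_{xw}$, where
$$r_{xw}=\frac{d^T}N(1+\theta^Tz_xz_w).$$
Say that $w$ *creates* $\{x,y\}$ if $U_x$ and $U_y$ are exactly the sets it is joined to. Such a pair is an edge of $G_{2T}$. Since $nd^T/N\to0$, this has probability $(1+o(1))r_{xw}r_{yw}$ for non-exceptional $x,y$, independently over $w$.

For each $w\in V$, let $\Pi_w$ be an independent Poisson process on observed pairs, with intensities $r_{xw}r_{yw}$. Its total intensity is $O(\rho)=o(1)$. For $w\notin U$, couple $\Pi_w$ maximally with the pair created by $w$. Both then equal a given non-exceptional pair with probability $(1-o(1))r_{xw}r_{yw}$. As $|U|=o(N)$, all but $o_P(n)$ points of $\bigcup_w\Pi_w$ are edges of $G_{2T}$.

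This union has independent edges with intensities
$$\sum_wr_{xw}r_{yw}=\frac{d^{2T}}N(1+\theta^{2T}z_xz_y).$$
It has $(c/2+o_P(1))n$ edges, and so does $G_{2T}$ by Lemma 3. The two graphs thus differ in $o_P(n)$ edges. The observed labels are exchangeable with sum $O_P(\sqrt n)$, so they can be coupled with independent signs up to $O_P(\sqrt n)$ changes. Correcting these labels and the edge probabilities alters $o_P(n)$ further edges.

**Part 2.** By Lemma 5 and Step 1 of the proof of Theorem 2, we may regard $\hat z$ as a randomized function of the forest. Index it by the roots, with value zero on unused roots. Fix a shape in $\mathcal E$. Cauchy–Schwarz and the computation leading to (5) give
$$\begin{aligned}\mathbb E_\theta\Big(\sum_{\rm roots}\hat z_\alpha z_{\phi(\alpha)}\Big)^2&=\mathbb E_0\sum_{\alpha,\alpha'}\hat z_\alpha\hat z_{\alpha'}\,\mathbb E_z\big[\mathcal L_zz_{\phi(\alpha)}z_{\phi(\alpha')}\big]\\&\le n^+\Big(\mathbb E_{z,z'}\mathsf E\Big[e^{\sum_\alpha f_\alpha}\Big(\sum_{\rm roots}a_\alpha b_\alpha\Big)^2\Big]\Big)^{1/2}.\end{aligned}$$
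The products $a_\alpha b_\alpha$ at the roots are independent signs. By Hölder's inequality and (6), the right side is $O(n^{3/2})=o(n^2)$.

**Part 3.** Let $x_1,\dots,x_n$ be the observed nodes. By symmetry, it suffices to show $\mathbb E[z_{x_1}z_{x_2}\psi]\to0$, uniformly over functions $\psi$ of the signals with $|\psi|\le1$.

By Lemma 1, whp every row of $\mathbf C$ has absolute sum $O(1)$. Hence $\sum_{i>1}|C_{x_1x_i}|=O_P(\rho)$. Set these entries and their transposes to zero. Also round $C_{x_1x_1}$ up to a multiple of $\rho$, denoted $\mathrm{bin}(x_1)$.

Both covariances dominate $\sigma^2\mathbf I$, and they differ by $O_P(\rho)$ in Frobenius norm. The Kullback–Leibler divergence between the two laws of the samples is therefore $O_P(M\rho^2)=o_P(1)$.

Given $G,z,x_2,\dots,x_n$, the modified signals depend on $x_1$ only through $\mathrm{bin}(x_1)$, which takes $O(1/\rho)$ values. The law of $x_1$ is within $\rho$ of uniform. For independent uniform nodes $u,u'$, Cauchy–Schwarz over the bins gives
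$$|\mathbb E[z_{x_1}z_{x_2}\psi]|\le o(1)+O(\rho^{-1/2})\Big(\mathbb E\big[z_uz_{u'}1\{\mathrm{bin}(u)=\mathrm{bin}(u')\}\big]\Big)^{1/2}.$$
Unfold from $u,u'$ to depth $T+1$, as in Step 1. With probability $1-O(d^{2T+2}/N)$, all positions are distinct. The two bins are then functions of the tree shapes, which are independent of $z_u,z_{u'}$. The last term above is thus $O\big((d^{2T+2}/n)^{1/2}\big)=o(1)$. ∎

### Technical Lemmas

All lemmas assume H1 and H2. Lemmas 4 and 5 also allow $\theta=0$.

**Lemma 1.** *Whp all degrees $d_u$ lie in $[d/2,3d/2]$. Moreover, in probability,*
$$\min_{i\le K}h(\lambda_i)^2-\max_{i>K}h(\lambda_i)^2\to\Gamma(\theta).$$

*Proof.* The first claim follows from Chernoff's bound. For independent edges with probabilities $O(d/N)$ and $d\ge\log N$, [16, Theorem 5.2] gives $\|\mathbf A-\mathbb E[\mathbf A\mid z]\|_2=O(\sqrt d)$ whp. Hence $\|\mathbf A-\mathbf Q\|_2=o(d)$. Also,
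$$\|\mathbf D^{-1/2}\mathbf Q\mathbf D^{-1/2}-\mathbf Q/d\|_{\rm F}^2=O\Big(\frac1N\sum_u(d_u/d-1)^2\Big)=o_P(1).$$
So $\|\bar{\mathbf A}-\mathbf Q/d\|_2=o_P(1)$. Weyl's inequality and the continuity of $g$ finish the proof. ∎

**Lemma 2.** *Let $\eta=d^{-\epsilon/2}$. Whp the following holds for all $x\ne y$, with $j=\mathrm{dist}(x,y)$. If $j\le\ell$, then*
$$(\bar{\mathbf A}^j)_{xy}=\Theta(d^{-j}),\qquad C_{xy}=g_j(\bar{\mathbf A}^j)_{xy}+O(\eta d^{-j}).$$
*If $j>\ell$, then $C_{xy}=O(\eta d^{-\ell})$.*

*Proof.* Fix $y$ and call $\mathrm{dist}(u,y)$ the level of $u$. Let $u\ne y$ and $i\le\ell$. A neighbor of $u$ with level at most $\min\{i,\mathrm{dist}(u,y)\}$ lies in the ball of radius $i$ around $y$ in $G-u$. This ball is independent of the edges at $u$, and it has $O(d^i)$ nodes when the degrees in $G-u$ are at most $3d/2$.

In that case the number of such neighbors is dominated by a Poisson variable with mean $\nu=O(d^{i+1}/N)$. It exceeds $s$ with probability at most $(e\nu/s)^s$. Take $s=b$ for $i=\ell-1$, and $s=b+dN^{-\epsilon/2}$ for $i=\ell$, where $b$ is a large constant. A union bound over $u,y$ shows that whp the random walk $\mathbf P=\mathbf D^{-1}\mathbf A$ has these properties at every node:

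- A *descent*, meaning a step from some level $i\le\ell$ to level $i-1$, has probability $O(1/d)$.
- A *slow step*, meaning one that does not increase the level and ends at level at most $\ell$, has probability $O(\eta)$.

Consider a walk of length $m$ from level $j$ to $y$. If it visits a level above $\ell$, it contains $\ell$ descents and one further slow step. Otherwise it contains $j$ descents and at least $\lceil(m-j)/2\rceil$ further slow steps. So for each fixed $m\ge j$,
$$(\mathbf P^m)_{xy}=O\big(\eta d^{-\ell}+1\{j\le\ell\}\,d^{-j}\eta^{\lceil(m-j)/2\rceil}\big).$$
For a large constant $m_0$, this gives $\max_x(\mathbf P^{m_0})_{xy}=O(\eta d^{-\ell})$, including $x=y$. Since $\mathbf P$ is stochastic, the same bound holds for all $m\ge m_0$.

Now use $(\bar{\mathbf A}^m)_{xy}\le2(\mathbf P^m)_{xy}$ and $\sum_m|g_m|<\infty$. The lower bound on $(\bar{\mathbf A}^j)_{xy}$ comes from a single shortest path. ∎

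**Lemma 3.** *Suppose $n^2d/N\to\infty$. For $j\le\ell$, put $\mu_j=n^2d^j/N$. Then*
$$|\mathcal D_j|=\mu_j\big(1+O_P(\mu_j^{-1/2}+n^{-1/2}+N^{-\epsilon})\big).$$
*All but $o_P(\mu_j)$ pairs in $\mathcal D_j$ satisfy $(\bar{\mathbf A}^j)_{xy}=(1+o(1))d^{-j}$.*

*Proof.* Let $Z$ count the directed $j$-edge paths of $\tilde G$ with both ends observed. By (2), $\mathbb EZ=\mu_j(1+O(1/n))$, and vertex-disjoint pairs contribute $\mu_j^2(1+O(1/n))$ to $\mathbb EZ^2$.

Two intersecting paths form a connected pattern with at most $2j$ edges. By (1), such patterns with at least three marks contribute $O(\rho^3Nd^{2j})=O(\mu_j^2/n)$. Those with two marks are either a single path, contributing $O(\mu_j)$, or contain a cycle, contributing $O(\rho^2d^{2j})=O(\mu_jN^{-\epsilon})$. Hence $\operatorname{Var}Z=O(\mu_j+\mu_j^2/n)$.

The same bound $O(\mu_jN^{-\epsilon})$ holds for the expected number of counted paths whose ends are joined by another path of length at most $j$. Every other counted path is the unique shortest path of a pair in $\mathcal D_j$. This proves the first claim.

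Given the presence of a path, each of its nodes has degree $(1+o_P(1))d$. Markov's inequality gives the second claim. ∎

**Lemma 4.** *Suppose $c_N=nd^\ell/N\to c\in(0,\infty)$. Uniformly for $4\le k\le4+\sqrt{\log\log N}$,*
$$\mathbb EY_k=\frac{c_N^k}{2k}\big(1+(K-1)\theta^{k\ell}\big)+o(1),\qquad\operatorname{Var}Y_k=\mathbb EY_k+o(1),$$
*and whp $Y_k$ equals the number of chordless $k$-cycles in $G_\ell$. If $\ell\ge2$, then $Y_1,Y_2,\dots$ converge jointly to independent Poisson variables with means $c^k(1+(K-1)\theta^{k\ell})/(2k)$.*

*Proof.* There are $k^{O(k)}=(\log N)^{o(1)}$ patterns with $O(k)$ vertices and edges. So we may discard all patterns for which the bound (1) is $e^{O(k)}(1/d+N^{-\epsilon})$.

*Moments.* By (2), tuples of vertex-disjoint necklaces give the stated means and the corresponding joint factorial moments.

For an overlapping tuple, add the necklaces one at a time. Suppose a necklace meets the current union, brings $m'$ new marks and $e'$ new edges, and increases $e-v$ by $a$. Orient it. Then $a$ is the number of its new edges that start at an old vertex.

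Consider a segment between consecutive marks that contains a new edge. Either it starts at a new mark, or it contains one of those $a$ edges. Hence $e'\le\ell(m'+a)$. Apart from powers of $K$, the bound (1) is multiplied by
$$\rho^{m'}d^{e'}N^{-a}\le c_N^{m'}(d^\ell/N)^a .$$
At the first overlap, the current union consists of disjoint necklaces, all distinct from the new one. So either $a\ge1$, or $e'=0$ and $m'\ge1$. The factor is then $e^{O(k)}(N^{-\epsilon}+1/d)$. Overlapping tuples are therefore negligible, which proves the moment formulas and the Poisson limits.

*Chordless cycles.* Take a chordless $k$-cycle of $G_\ell$ and join consecutive nodes by shortest paths. We claim that their union is not a tree.

Suppose it is, and root it at any vertex $o$. Let $x$ be the cycle node farthest from $o$, and let $y,y'$ be its neighbors on the cycle. With distances measured in the tree, the four-point condition gives
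$$\begin{aligned}\mathrm{dist}(y,y')+\mathrm{dist}(x,o)&\le\max\{\mathrm{dist}(x,y)+\mathrm{dist}(y',o),\ \mathrm{dist}(x,y')+\mathrm{dist}(y,o)\}\\&\le\ell+\mathrm{dist}(x,o).\end{aligned}$$
So $yy'$ is a chord, a contradiction.

The union thus has $k$ marks and $v\le e\le k\ell$. By (1), it can be discarded unless $v=e=k\ell$, in which case it is a necklace.

Conversely, every necklace gives a $k$-cycle of $G_\ell$. Suppose this cycle has a chord, or also arises from a second necklace. Then two marks are joined by a path of length at most $\ell$ that is not contained in the necklace. The resulting pattern has $v<e\le(k+1)\ell$, so (1) is $e^{O(k)}d^\ell/N$ and it can be discarded. ∎

**Lemma 5.** *Let $\ell=2T$ and $nd^{2T}/N\to c\in(0,\infty)$. Given $(z,V_o,F)$, the law of $(\Delta_w)_{w\in\partial}$ is within total variation $o_P(1)$ of that of independent Poisson variables with mean $\bar d=d(1-|U|/N)$.*

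*Proof.* Whp $|U|+|\partial|=O(nd^T)=O(N/d)$. The edges inside $V\setminus U$ are unaffected by the conditioning. Write $\Delta_w=\Delta_w^{\rm in}+\Delta_w^{\rm out}$, counting neighbors in $\partial$ and outside $U\cup\partial$, respectively. We make two replacements.

First, the $\Delta_w^{\rm out}$ are independent sums of Bernoulli variables. Such a sum, with parameters $p_i$ and mean $\mu$, has Kullback–Leibler divergence at most $\mu^{-1}\sum_ip_i^3/(1-p_i)$ from $\mathrm{Poisson}(\mu)$ [17]. Here this is $O(d^2/N^2)$. Changing the mean to $\sum_{v\notin U\cup\partial}q_{wv}=(1-o(1))d$ moves it by $O(d^2/N)$ and costs divergence $O(d^3/N^2)$. Summed over $\partial$, both costs are $O(d^2/N)=o(1)$. By Pinsker's inequality, we may take the $\Delta_w^{\rm out}$ to be Poisson with these means.

Second, replace $\Delta^{\rm in}$ by the degrees in the restriction of $\tilde G$ to $\partial$, after adding $\mathrm{Poisson}(q_{ww}/2)$ loops at each $w$, each counted twice. The expected total change is $O(|\partial|^2d^2/N^2+|\partial|d/N)=O(1)$. Shifting $\Delta_w^{\rm out}$ by one changes its law by $O(d^{-1/2})$ in total variation. So this replacement also costs $o(1)$.

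Let $b_a$ be the number of nodes of $\partial$ in block $a$, and $t_a$ the sum of their modified $\Delta_w$. Given all the $t_a$, the values within each block are uniformly multinomial, independently across blocks. The same holds for independent $\mathrm{Poisson}(\bar d)$ variables. It therefore suffices to compare the totals.

Each $t_a$ is the sum of an independent Poisson variable with mean $(1-o(1))b_ad$ and an inner part whose mean and variance are $o(b_ad)$. Moreover,
$$\mathbb Et_a-b_a\bar d=-\frac{b_ad\theta}N\big(K|\{u\in U:z_u=a\}|-|U|\big).\tag{8}$$

Let $\iota_j$ be the largest difference between two block counts among the nodes at distance $j$ from $V_o$. Then $\iota_0=O_P(\sqrt n)$. Given the levels up to $j$, the block counts at level $j+1$ are binomial. Their variances are $O(nd^{j+1})$ whp, and their means differ by $O(d\iota_j+\sum_{i\le j}\iota_i)$. By induction, $\iota_j=O_P(\sqrt n\,d^j)$.

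The bracket in (8) is therefore $O_P(\sqrt n\,d^{T-1})=o_P(\sqrt N)$. Since $b_ad=O(N)$, the right side of (8) is $o_P(\sqrt{b_ad})$. Condition on the inner parts and apply the local central limit theorem for Poisson laws to each block with $b_a\ge1$. It shows that $(t_a)$ is within total variation $o_P(1)$ of independent $\mathrm{Poisson}(b_a\bar d)$ variables. ∎
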